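# A Square-Root Proof of the Top-k Guarantee for Distinct-Count Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distinct-Count Sketch of Ganguly, Garofalakis, Rastogi and Sabnani tracks the $k$ destinations with the most distinct sources in a stream of insertions and deletions. We give a short, self-contained proof of their main theorem, with the same space, update-time and query-time bounds. The idea is to measure error between the *square roots* of counts. On that scale a single additive bound holds for every destination and every sampling level. The choice of level and the quality of the top-$k$ list then follow by arithmetic.

As in the original, the hash functions are random, the stream is fixed in advance, net counts are never negative, and the sketch must be wide enough for the ratio of all active pairs to the $k$-th largest frequency. We analyze the original procedures, with small slips in their pseudo-code corrected.

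**Keywords:** Data streams, distinct sampling, top-$k$ frequencies, binomial tail bounds.

## 1 Introduction

The victim of a SYN flood holds half-open connections from many distinct source addresses. A network monitor can look for victims by inserting a source-destination pair when a connection is requested, deleting it when the handshake completes, and reporting the destinations with the most remaining sources. Ganguly et al. [6] do this with a small hash-based sketch. Their main result (Theorem 5.1 of [6], with its baseline version, Theorem 4.4) says that the sketch returns an approximate top-$k$ list and supports fast updates and queries.

The sketch keeps nested samples at rates $1,1/2,1/4,\dots$ and answers from one whose size has reached a threshold. Two things complicate the analysis. The sampling level depends on the same hash values as the estimates. Also, relative error is meaningful only for large counts, while the proof must control sparse levels and light destinations too.

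**Prior Work.** The analysis in [6] starts from a multiplicative Chernoff bound for well-populated levels. It then has one lemma on recovering a sample, one on locating the stopping level, and one that applies Chernoff's bound again with an accuracy parameter depending on the destination. The first two are stated without proof, with a reference to a technical memorandum that we have not seen.

Completing the third takes further work. It treats the random stopping level as fixed. Its intermediate bound $|\hat f_v-f_v|\le\epsilon\sqrt{f_{v_k}f_v}$ can also fail for light destinations, which need a different tail estimate.

Geometric hashing goes back to Flajolet and Martin [5], and the distinct sampling used here to Gibbons and Tirthapura [7]. Venkataraman et al. [11] apply distinct sampling to the related problem of finding superspreaders. The simplest analyses of adaptive sampling that we know are the following.

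- Chakraborty, Vinodchandran and Meel [4] estimate a single count without deletions. They choose a critical level, bound the probability of passing it, and sum Chernoff bounds over the remaining levels. Karayel et al. [8] simplify that analysis with a probabilistic invariant.
- Thorup [10] reduces bottom-$k$ sampling to fixed thresholds by a union bound, with a separate argument for rare subsets.
- Barkay, Porat and Shalem [1] allow deletions. They avoid the dependence on the level by choosing it with an additional distinct-count estimator.

**Our Contributions.** We replace the relative-error analysis by the statement that every sampled count is within $t=\Theta(\sqrt{\log(n/\delta)})$ of its mean *after taking square roots*. Here $n$ bounds the stream length and $\delta$ is the failure probability.

- **One Tail Bound, Used Once.** The statement holds whatever the mean is. Heavy and light destinations, dense and sparse levels, and the total sample size are therefore covered by one event. There is no critical level to choose and no separate failure event for the stopping rule.

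- **An Error Bound Common to All Destinations.** All square-root estimates have the same additive error bound, so ranking them needs only the triangle inequality. The parameter $k$ does not enter the probabilistic argument.

- **The Full Theorem.** Under the assumptions of Section 2, we obtain both accuracy clauses and all resource bounds of [6]. The guarantee holds simultaneously at every point of the stream, and for every $k$, for which the sketch is wide enough.

The ingredients are not new. The sketch, the procedures and the collision argument are from [6], and taking a union bound over fixed levels is standard [4, 7, 10]. Square roots are the classical way to stabilize the variance of counts [2], and the tail bound is Okamoto's [9], which we reprove in a few lines. Our contribution is the observation that this bound removes the case distinctions from the analysis.

## 2 System Model and Problem Formulation

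**Stream-Processing Model.** Let $m,n\ge2$. The stream has at most $n$ updates $(u,v,\pm1)$, where the source $u$ and the destination $v$ lie in $[m]$. It is chosen independently of the hash functions. A pair is *active* if its net count is positive.

Every deletion cancels an earlier insertion, so net counts are never negative. This is implicit in [6] and is necessary. After $(u,v,+1),(u',v,-1)$ with $u\ne u'$, the baseline procedure would typically decode both pairs and report two sources for $v$.

Space is measured in bits. As in [6], operations on addresses and counters take unit time, and the hash functions are ideal random functions with unit-cost evaluation and no storage charge. A remark in Section 4 shows that limited independence suffices.

| Symbol | Meaning at the current point of the stream |
|---|---|
| $P$, $U=\lvert P\rvert$ | the set of active pairs, and its size |
| $P_v$, $f_v=\lvert P_v\rvert$ | the active pairs with destination $v$, and their number |
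| $v_1,v_2,\dots$ | the destinations in non-increasing order of $f_v$ |

Table 1: Notation.

**Problem Formulation.** Fix $0<\epsilon<1/3$ and $0<\delta<1$. The problem TrackApproxTopk asks for a list of $k$ destinations, with estimates $\hat f_v$, such that with probability at least $1-\delta$ every listed $v$ satisfies:

1. $f_v\ge(1-\epsilon)f_{v_k}$;
2. $|\hat f_v-f_v|\le\epsilon f_v$.

## 3 The Distinct-Count Sketch

This section recalls the synopsis of [6].

**The Data Structure.** There are levels $0,\dots,L$, where $L=\Theta(\log m)$ and $2^L\ge m^2$. A hash function $h$ assigns levels to pairs independently, with
$$\Pr[h(x)\ge b]=2^{-b}\qquad(0\le b\le L).$$
Each level has $r$ tables of $s$ cells. In table $j$ of level $h(x)$, the pair $x$ goes to cell $g_j(x)$. The functions $g_1,\dots,g_r$ are uniformly random and independent of one another and of $h$. Throughout, we take
$$t=\sqrt{\ln(8n^3/\delta)},\qquad r=\lceil\log_2(2n^2/\delta)\rceil,\qquad s\ge625\,t^2 .$$

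A cell stores the total net count of its pairs. For each of the $O(\log m)$ bit positions of a pair, it also stores the net count of its pairs with a 1 in that position. Since net counts are nonnegative, a cell contains exactly one active pair if and only if its total is positive and every bit count equals either zero or the total. The bit counts then spell out the pair, so a cell can be decoded in time $O(\log m)$.

Call an active pair *recovered* if it is the only active pair in at least one of its $r$ cells. Put
$$S_b=\{x\in P: h(x)\ge b\},\qquad D_b=\{x\in S_b: x\text{ is recovered}\}.$$
Thus $S_b$ is the ideal sample at rate $2^{-b}$, and $D_b$ is the part that the sketch can read.

**Maintenance.** An update changes $O(\log m)$ counters in each of $r$ cells, which takes time $O(r\log m)$. There are $(L+1)rs$ cells and each counter has $O(\log n)$ bits, so the space is $O(rs\log^2m\log n)$.

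## 4 Top-k Estimation on the Square-Root Scale

Let $T=(1+\epsilon)s/16$, so that $s/16\le T\le s/12$. Both procedures of [6] scan the levels downward. They stop at the highest level $B$ with $|D_B|\ge T$, or at $B=0$ if there is none. From an *answer level* $b$ they form the estimates
$$\hat f_v=2^b\,|D_b\cap P_v|$$
and return the $k$ destinations with the largest estimates. For BaseTopk the answer level is $B$. For TrackTopk it is $\max\{B-1,0\}$. Our analysis covers both.

The difference arises because the printed loops in [6] decrement the index once more before exiting. In TrackTopk this shifts the sample and the scale together, and we only have to replace the index $-1$ by $0$. In BaseTopk it halves the scale factor, so we use the factor $2^B$ intended in the analysis of [6].

**Analysis.** The first lemma bounds the square-root error of one sampled count, with no condition on its mean. The second applies it to all counts at once and derives the accuracy of the sketch.

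**Lemma 4.1** (Okamoto [9]). *If $X$ is binomial with mean $\mu>0$, then for every $t>0$,*
$$\Pr\big[\,|\sqrt X-\sqrt\mu\,|>t\,\big]\le2e^{-t^2}.$$

*Proof.* Let $X$ have $N$ trials with success probability $p$. For $y>0$ put $z=\sqrt{y/\mu}$. The inequality $w\le e^{w-1}$, applied to $w=1+p(z-1)$ and to $w=1/z$, gives
$$\mathbf E\big[z^{X-y}\big]=(1+p(z-1))^N z^{-y}\le e^{\mu(z-1)+y(1/z-1)}=e^{-(\sqrt y-\sqrt\mu)^2}.$$
Take $\sqrt y=\sqrt\mu+t$. Then $z>1$, so $X>y$ implies $z^{X-y}\ge1$, and Markov's inequality bounds the upper tail by $e^{-t^2}$.

The lower tail is empty unless $\sqrt\mu>t$. In that case take $\sqrt y=\sqrt\mu-t$. Now $z<1$, so $X<y$ implies $z^{X-y}\ge1$, and the same bound follows. ∎

**Lemma 4.2.** *With probability at least $1-\delta$, at every point of the stream, for either answer level and every destination $v$,*
$$\Big|\sqrt{\hat f_v}-\sqrt{f_v}\,\Big|\le\Delta,\qquad\text{where }\ \Delta=5t\sqrt{U/s}.$$

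*Proof.* It suffices to bound the failure probability at one point of the stream by $\delta/n$. A destination with $f_v=0$ always has $\hat f_v=0$, so we may assume $U\ge1$. Put $\ell=\lceil\log_2U\rceil$. Then $\ell\le L$ and $\ell+1\le n$.

Let $A$ range over $P$ and the nonempty sets $P_v$, at most $2n$ sets in all. Each $|A\cap S_b|$ is binomial with mean $|A|/2^b$. By Lemma 4.1, except with probability $4n^2e^{-t^2}=\delta/(2n)$,
$$\Big|\sqrt{|A\cap S_b|}-\sqrt{|A|/2^b}\,\Big|\le t\qquad\text{for all these }A\text{ and all }0\le b\le\ell. \tag{1}$$
Fix any $h$ satisfying (1), and recall that $1<t\le\sqrt s/25$.

*The sketch reads the ideal sample.* Let $a$ be the lowest level with $|S_a|<T$. It exists and is at most $\ell$, because (1) gives $\sqrt{|S_\ell|}\le1+t<\sqrt T$. Put $c=\max\{a-2,0\}$. Using (1) for $A=P$ at levels $c$ and $a$, we get
$$\sqrt{|S_c|}\ \le\ 2\sqrt{U/2^a}+t\ \le\ 2\sqrt T+3t\ \le\ \Big(\tfrac1{\sqrt3}+\tfrac3{25}\Big)\sqrt s\ <\ \sqrt{s/2}.$$
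A pair in $S_c$ can collide only with other pairs in $S_c$. It therefore collides in each table with probability at most $1/2$, independently across tables. So all of $S_c$ is recovered, except with probability $n2^{-r}\le\delta/(2n)$ over $g_1,\dots,g_r$.

In that case $D_b=S_b$ for all $b\ge c$. Hence $B=\max\{a-1,0\}$, and both answer levels are at least $c$.

*The ideal sample is accurate.* Let $b$ be the answer level. If $b=0$, then $D_b=P$ and the estimates are exact. Otherwise $b<a$, so $|S_b|\ge T$, and (1) for $A=P$ gives
$$\sqrt{U/2^b}\ \ge\ \sqrt T-t\ \ge\ \sqrt s/5 .$$
Thus $2^{b/2}\le5\sqrt{U/s}$. Multiplying (1) for $A=P_v$ by $2^{b/2}$ yields $|\sqrt{\hat f_v}-\sqrt{f_v}|\le t\,2^{b/2}\le\Delta$. ∎

The guarantee for the top-$k$ list now follows deterministically.

**Theorem 4.3.** *In the model of Sections 2 and 3, the following holds with probability at least $1-\delta$. At every point of the stream, and for every $k$ with $f_{v_k}>0$ and*
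$$s\ \ge\ \frac{400\,U\ln(8n^3/\delta)}{\epsilon^2f_{v_k}}, \tag{2}$$
*the list formed from either answer level satisfies Clauses 1 and 2. BaseTopk uses space $O(rs\log^2m\log n)$, update time $O(r\log m)$ and query time $O(rs\log^2m)$.*

*Proof.* Assume the conclusion of Lemma 4.2. Condition (2) says that $\Delta\le(\epsilon/4)\sqrt{f_{v_k}}$.

Each of $v_1,\dots,v_k$ has $\sqrt{\hat f_{v_i}}\ge\sqrt{f_{v_k}}-\Delta>0$. So the list has $k$ entries, and their estimates, being the largest, obey the same bound. Every listed $v$ therefore satisfies
$$\sqrt{f_v}\ \ge\ \sqrt{f_{v_k}}-2\Delta\ \ge\ (1-\epsilon/2)\sqrt{f_{v_k}} .$$
Squaring gives Clause 1. Since $1-\epsilon/2\ge3/4$, we also have $\Delta\le(\epsilon/3)\sqrt{f_v}$. Hence
$$|\hat f_v-f_v|\le\Delta\big(2\sqrt{f_v}+\Delta\big)\le\tfrac\epsilon3\big(2+\tfrac\epsilon3\big)f_v\le\epsilon f_v,$$
which is Clause 2.

Space and update time were bounded in Section 3. A query decodes at most $(L+1)rs$ cells, then removes duplicates, tallies destinations and sorts the tallies. With balanced search trees on at most $m^2$ keys, this costs $O(\log m)$ per cell. ∎

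Our parameters are within those of [6]. We have $r=\Theta(\log(n/\delta))$. The width $s=\Theta\big(U\log((n+\log m)/\delta)/(\epsilon^2f_{v_k})\big)$ prescribed there satisfies (2) for a suitable constant. Condition (2) also implies our standing assumption $s\ge625t^2$, since $U\ge f_{v_k}$ and $\epsilon<1/3$.

*Remark (limited independence; not used elsewhere).* The proof needs only pairwise independence from each $g_j$, and it uses the independence of $h$ only in (1). Let $q$ be the least even integer with $q\ge\ln(32n^3/\delta)$, let $h$ be $q$-wise independent, and redefine $t=4\sqrt q$. Bellare and Rompel [3] show that, for even $q\ge4$ and $\lambda>0$, a sum $X$ of $q$-wise independent $[0,1]$-valued variables with mean $\mu$ satisfies
$$\Pr[|X-\mu|>\lambda]\le8\big((q\mu+q^2)/\lambda^2\big)^{q/2}.$$
The event $|\sqrt X-\sqrt\mu|>t$ implies $|X-\mu|>t\max\{\sqrt\mu,t\}$. Its probability is therefore at most $8(17/256)^{q/2}\le8e^{-q}\le\delta/(4n^3)$, which is all that (1) requires. So $O(\log(n/\delta))$-wise independence suffices, with a larger constant in $s$.

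## 5 Time-Efficient Tracking

The tracking sketch of [6] maintains the quantities that BaseTopk recomputes. Its accuracy is already covered by Theorem 4.3, so only its costs remain to be bounded.

**The Data Structure.** In addition to its cells, each level $b$ keeps:

1. a dictionary of the recovered pairs of level exactly $b$, each with the number of cells in which it is alone;
2. the size of that dictionary;
3. a max-heap of the destinations occurring in $D_b$, with keys $|D_b\cap P_v|$.

At most $M=\min\{n,(L+1)rs\}$ pairs are recovered at any time, so at most $M$ destinations occur in the heaps. We keep one record for each such pair and each such destination, in arrays of length $M$ indexed by balanced search trees. A destination's record holds its address, its $L+1$ keys and its $L+1$ heap positions. The heaps hold only record indices.

Indices, keys and positions take $O(\log n)$ bits each. The additional space is thus $O(M\log m\log n)=O(rs\log^2m\log n)$. The dictionary counts take a further $O(M\log r)$ bits. This is $O(M\log n)$ if $r\le n$, and $O(rs)$ otherwise, since then $M\le r\le s$.

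**Maintenance.** Suppose the updated pair has level $b$. Process its $r$ cells in turn, decoding each one before and after changing its counters. If the result has changed, decrement the dictionary count of the old singleton and increment that of the new one, where these exist. Whenever a pair enters or leaves the dictionary, adjust the dictionary size and the key of its destination in heaps $0,\dots,b$. A destination is inserted in a heap when its key becomes positive and removed when its key returns to zero.

This is the update procedure of [6] with its cases merged. It preserves items 1–3, because changing one cell affects only that cell's contribution to the dictionary. Each cell causes $O(1)$ search-tree operations and $O(L)$ heap operations. Trees and heaps have at most $m^2$ entries, so each operation takes time $O(\log m)$. An update therefore takes time $O(r\log^2m)$.

**Top-k Estimation.** Adding the dictionary sizes from the top gives $|D_L|,|D_{L-1}|,\dots$, and hence $B$, in time $O(\log m)$. TrackTopk then extracts the $k$ largest entries from the heap at its answer level. We reinsert them afterwards, so that the query leaves the heap's contents intact. The total time is $O(k\log m)$.

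Together with Theorem 4.3, this proves the main theorem of [6].

**Theorem 5.1.** *Consider a stream of at most $n$ updates, fixed in advance, whose net counts are never negative. Let $0<\epsilon<1/3$, and take the hash functions and parameters of Section 3, so that $r=\Theta(\log(n/\delta))$. With probability at least $1-\delta$, TrackTopk satisfies Clauses 1 and 2 at every point of the stream and for every $k$ for which $f_{v_k}>0$ and (2) holds. It uses space $O(rs\log^2m\log n)$, update time $O(r\log^2m)$ and query time $O(k\log m)$.* ∎

| | BaseTopk | TrackTopk |
|---|---|---|
| Space | $O(rs\log^2m\log n)$ | $O(rs\log^2m\log n)$ |
| Update time | $O(r\log m)$ | $O(r\log^2m)$ |
| Query time | $O(rs\log^2m)$ | $O(k\log m)$ |

Table 2: Worst-case costs. It suffices to take $r=\Theta(\log(n/\delta))$ and $s=\Theta\big(U\log(n/\delta)/(\epsilon^2f_{v_k})\big)$.

## 6 Conclusions

The accuracy of the Distinct-Count Sketch rests on the single inequality (1) and a collision count. Applied to the set of all active pairs, (1) shows that the chosen sample is small enough to decode and was drawn at a high enough rate. Applied to the individual destinations, it gives one additive error bound for the square roots of all frequencies, and both top-$k$ clauses follow from that bound.
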